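# The complexity of linear-quadratic control for mean-field forward-backward stochastic differential equation with noisy observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the work needed to compute the optimal cost in the linear-quadratic problem of Wang, Xiao and Xing, with constant coefficients and a convex cost. Fix the backward dimension and a matrix Lie algebra $\mathfrak g$, with a rational basis, in which the coefficients of $y$ and $z$ vary. Suppose that the cost is linear in the initial backward state. If $\mathfrak g$ is solvable, then $\ell$ digits can be computed in time polynomial in $\ell$, the input length, and a bound on the data and the free forward flow. Otherwise the task is #P-hard, even with a scalar control, a scalar observation and data of norm at most one. With a quadratic cost on the initial backward state and a Gaussian initial forward state, it is #P-hard already for a scalar backward equation. With a two-dimensional backward equation and polynomially large coefficients, it is NP-hard to decide whether control removes almost all or almost none of a tracking cost. The forward dimension grows in all the lower bounds.

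## 1 Introduction

### 1.1 Notation

Let $W=(w,\tilde w)$ be a standard Brownian motion in $\mathbb R^{r+\tilde r}$. Let $\xi$ be an independent Gaussian vector in $\mathbb R^n$ with mean $\mu_0$ and covariance $\sigma_0$. The underlying filtration is generated by $\xi$ and $W$. We put $W(\theta)=\int_0^T\theta_t\cdot dW_t$, and $\mathcal E(G)=\exp(G-\frac12\mathbb EG^2)$ for a centred Gaussian variable $G$.

The symbol $\|\cdot\|$ denotes an operator norm or an $L^2$ norm. Scalar products are extended bilinearly to complex arguments. We write $1_t$ for the indicator of $[0,t]$ and for multiplication by it. The word "poly" stands for a quantity bounded by a polynomial in the size of the input.

### 1.2 Motivation

Wang, Xiao and Xing [1] model a firm which observes its cash-balance with noise and evaluates its decisions by a recursive utility. This leads to a linear-quadratic (LQ, in short) problem for a mean-field forward-backward stochastic differential equation (FBSDE, in short).

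Their optimality condition covers the whole LQ problem. Their explicit solution [1, Proposition 4.2] covers much less. In particular, it assumes that the generator does not depend on $z$, and that the cost is linear in the initial utility. We ask how far these two restrictions can be relaxed.

An explicit solution by Riccati equations yields many digits of the optimal cost in polynomial time. Computational complexity therefore gives a precise form of the question.

### 1.3 Problem statement

Consider the state equation
$$
\begin{aligned}
dx&=(ax+\bar a\mathbb Ex+bv+\bar b)dt+c\,dw,\\
-dy&=\Big(\alpha x+\bar\alpha\mathbb Ex+\beta y+\bar\beta\mathbb Ey+\sum_j(\gamma_jz^j+\bar\gamma_j\mathbb Ez^j)+\psi v+\bar\psi\Big)dt-\sum_jz^jdW^j,\\
x_0&=\xi,\qquad y_T=\rho x_T+\bar\rho\,\mathbb Ex_T,
\end{aligned}\tag{1}
$$
where $y$ takes values in $\mathbb R^m$ and $1\le j\le r+\tilde r$. The observation is
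$$
dY=(fx+\bar f\mathbb Ex+g)dt+h\,d\tilde w,\qquad Y_0=0,\tag{2}
$$
with $h$ invertible. The cost functional is
$$
\begin{aligned}
J[v]=\tfrac12\mathbb E\Big\{\int_0^T\big[&\langle Ax,x\rangle+\langle\bar A\mathbb Ex,\mathbb Ex\rangle+\langle Bv,v\rangle+2\langle Dx+\bar D\mathbb Ex+F_1,v\rangle+2\langle F_2,x\rangle\big]dt\\
&+\langle Hx_T+2F_3,x_T\rangle+\langle\bar H\mathbb Ex_T,\mathbb Ex_T\rangle+\langle My_0,y_0\rangle+2\langle N,y_0\rangle\Big\}.
\end{aligned}\tag{3}
$$
Note that $y_0$ is a function of $\xi$. All coefficients are constant, and we impose the usual convexity assumption.

**(A).** $B>0$, and the matrices $M$, $H$, $H+\bar H$, $A-D^\top B^{-1}D$ and $A+\bar A-(D+\bar D)^\top B^{-1}(D+\bar D)$ are symmetric positive semidefinite.

Problem (MFLQ) is to minimize (3) over the admissible controls of [1]. We denote the infimum by $J^*$.

### 1.4 Brief historical retrospect and contribution of this paper

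Yong [2] solved the mean-field LQ problem with full information by two Riccati equations. Wang, Wu and Xiong [3] treated a partially observed LQ problem for FBSDE by a decomposition technique, which [1] carried over to the mean-field setting. Later Riccati solutions under partial information include Sun and Xiong [4] for forward equations, Li, Yu and Yue [5] for backward equations, and Guo and Wang [6] for conditional mean-field systems.

Lie algebras have long been used in filtering. Marcus and Willsky [7] obtained finite-dimensional estimators for bilinear systems under a nilpotency condition. Hazewinkel, Marcus and Sussmann [8] showed that the cubic sensor has no finite-dimensional filter. The last section of [1] remarks that the filter of (1) is in general infinite-dimensional. Such statements do not bound the work needed to find the optimal cost.

Papadimitriou and Tsitsiklis [9] proved hardness results for partially observed Markov decision processes. Our reductions start from Valiant's theorem that counting perfect matchings in bipartite graphs is #P-hard, and they use his interpolation method [10]. The link between Gaussian moments and permanents is classical [11]. Grier and Schaeffer [12] proved that positive semidefinite permanents are #P-hard, and we borrow their shift by a multiple of the identity. Meiburg [13] proved inapproximability of these permanents by concentrating an integral near satisfying assignments. Section 5 follows the same general plan.

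We know of no earlier complexity classification of Problem (MFLQ). Our results are as follows, with size measured as in Definition 2.1.

- Let $M=0$, and let $\beta$ and all $\gamma_j$ range over a fixed matrix Lie algebra with a rational basis. The optimal cost is computable in polynomial time if the algebra is solvable (Theorem 3.1), and is #P-hard otherwise (Theorem 4.1).
- If $M>0$ and a random $\xi$ are allowed, the problem is #P-hard already for $m=1$ (Theorem 4.2).
- For $m=2$ and polynomially large coefficients, even a very coarse approximation is NP-hard (Theorem 5.1).

Section 2 gives the computational formulation and three preliminary results. Section 3 treats the solvable case. Sections 4 and 5 prove the lower bounds. Concluding remarks are in Section 6, and the auxiliary lemmas are proved in the Appendix.

## 2 Problem formulation and preliminary

Let $\mathscr Y_t$ be the filtration of the observation under the zero control, and write $\hat X_t=\mathbb E[X_t|\mathscr Y_t]$. In [1], an admissible control is adapted both to $\mathscr Y_t$ and to its own observation, and satisfies $\mathbb E\sup_t|v_t|^2<\infty$. By [1, Theorem 2.1], dropping the second adaptedness requirement does not change the infimum. Since $J$ is continuous in $L^2$,
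$$
J^*=\inf_{v\in\mathscr U}J[v],
$$
where $\mathscr U$ is the Hilbert space of square-integrable $\mathscr Y_t$-adapted controls.

**Definition 2.1.** An *instance* consists of rational data satisfying (A) and an integer $\Lambda$ written in unary. The integer $\Lambda$ bounds $T$, the norms of all data, $\|B^{-1}\|$, $\|h^{-1}\|$, and $\|e^{ta}\|$, $\|e^{t(a+\bar a)}\|$ for $0\le t\le T$. The *size* is the total length. To *compute* a number is to output it within $2^{-\ell}$, where $\ell$ is given in unary.

Hardness refers to polynomial-time Turing reductions. Since $\Lambda$ is unary, exponentially large coefficients cannot be the source of hardness.

Fix $m$ and a Lie algebra $\mathfrak g\subset\mathbb R^{m\times m}$ spanned by rational matrices.

**Problem (MFLQ)$_{\mathfrak g}$.** Compute $J^*$ for instances with $M=0$ and $\beta,\gamma_j\in\mathfrak g$. All other dimensions and coefficients, including $\bar\beta$ and $\bar\gamma_j$, are unrestricted.

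**Definition 2.2.** Consider a matrix-valued function, depending on the input, on a cube $[0,T]^p$ or an ordered simplex in it, with $p$ fixed. It is *tame* if a polynomial with coefficients in $\mathbb Q+i\mathbb Q$ which approximates it uniformly within $2^{-\ell}$ can be found in polynomial time.

**Lemma 2.1.**

*(i) Tameness is preserved by sums, matrix products, identification of variables, and integration in one variable between limits that are $0$, $T$ or other variables.*

*(ii) If $\varphi$ is tame and poly-bounded, then $e^\varphi$ is tame. When $\varphi$ has one variable, so is the transition matrix of $\dot X=\varphi_tX$.*

*(iii) A smooth function on $[0,T]$ is tame if it can be computed at rational points in polynomial time and $\|\varphi^{(j)}\|_\infty\le\mathrm{poly}^{\,j+1}(j!)^2$ for all $j$.*

*(iv) A poly-bounded solution on $[0,T]$ of a Riccati equation with constant, rational, poly-bounded data is tame.*

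**Lemma 2.2.** *Let $\Xi$ be holomorphic on $|z|<2$ with $|\Xi|\le2^L$. Suppose that an oracle computes $\Xi$ at the rational points of $[0,2^{-L}]$. Then the $j$th Taylor coefficient of $\Xi$, and the values $\Xi(1)$ and $\Xi(i)$, can be computed in time polynomial in $L$, $j$ and $\ell$.*

We also use ordinary interpolation. A Vandermonde matrix with poly many distinct rational nodes of poly length has an inverse with entries of poly length. Solving such a system therefore loses only poly many digits. In each proof, these tools are nested a bounded number of times.

Define the operator $0\le P_t\le I$ on $L^2([0,T];\mathbb R^{r+\tilde r})$ by
$$
\langle\theta,P_t\theta'\rangle=\mathbb E\big(\mathbb E[W(\theta)|\mathscr Y_t]\,\mathbb E[W(\theta')|\mathscr Y_t]\big).
$$
The symmetric chaos kernels $\kappa_q$ of a square-integrable functional $Z$ of $W$ are determined by
$$
\mathbb E[Z\,\mathcal E(W(\eta))]=\sum_{q\ge0}\frac1{q!}\langle\kappa_q,\eta^{\otimes q}\rangle .
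$$
The next formula is a standard fact about second quantization [11, Chapter 4].

**Lemma 2.3.** *If $Z$ and $Z'$ have kernels $\kappa_q$ and $\kappa_q'$, then*
$$
\mathbb E\big(\mathbb E[Z|\mathscr Y_t]\,\mathbb E[Z'|\mathscr Y_t]\big)=\sum_{q\ge0}\frac1{q!}\langle\kappa_q,P_t^{\otimes q}\kappa'_q\rangle .
$$

## 3 Optimal solution in the solvable case

**Theorem 3.1.** *If $\mathfrak g$ is solvable, then Problem (MFLQ)$_{\mathfrak g}$ can be solved in polynomial time.*

**Proof.** *Step 1: An enlarged forward state.*

Introduce the adjoint process of [1], with the opposite sign:
$$
dk=(\beta^\top k+\bar\beta^\top\mathbb Ek)dt+\sum_j(\gamma_j^\top k+\bar\gamma_j^\top\mathbb Ek)dW^j,\qquad k_0=N.\tag{4}
$$
It does not depend on $v$. Itô's formula gives
$$
\mathbb E\langle N,y_0\rangle=\mathbb E\Big[\langle k_T,\rho x_T+\bar\rho\mathbb Ex_T\rangle+\int_0^T\langle k,\alpha x+\bar\alpha\mathbb Ex+\psi v+\bar\psi\rangle dt\Big].
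$$
Put $X=(x,k,1)$. Its drift is linear in $(X,\mathbb EX,v)$, and its martingale part $\mathfrak m$ does not depend on $v$. As in [2], $J$ is the sum of a quadratic functional of $(X-\mathbb EX,v-\mathbb Ev)$ and one of $(\mathbb EX,\mathbb Ev)$. Both have control weight $B$.

Let $\mathbf\Gamma,\bar{\mathbf\Gamma}$ solve the two associated Riccati equations, and let $\mathcal K,\bar{\mathcal K}$ be the feedback gains. We check that these exist and are tame. The $xx$ block of $\mathbf\Gamma$ solves
$$
\dot\Gamma+\Gamma a+a^\top\Gamma+A-(\Gamma b+D^\top)B^{-1}(b^\top\Gamma+D)=0,\qquad\Gamma_T=H.
$$
By (A) it exists and is nonnegative. Comparison with the zero control shows that it is poly-bounded. Since $(k,1)$ is unaffected by $x$ and $v$, the other blocks successively solve linear equations with poly-bounded tame coefficients and tame forcing terms. Lemma 2.1 applies.

The same argument works for $\bar{\mathbf\Gamma}$, with $a+\bar a$, $A+\bar A$, $D+\bar D$ and $H+\bar H$.

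*Step 2: Optimal cost functional.*

Completing squares gives
$$
J[v]=J_0+\frac12\mathbb E\int_0^T\Big(\big|B^{1/2}(v-\mathbb Ev+\mathcal K(X-\mathbb EX))\big|^2+\big|B^{1/2}(\mathbb Ev+\bar{\mathcal K}\mathbb EX)\big|^2\Big)dt,
$$
where
$$
2J_0=\operatorname{tr}(\mathbf\Gamma_0\operatorname{Cov}X_0)+\langle\bar{\mathbf\Gamma}_0\mathbb EX_0,\mathbb EX_0\rangle+\int_0^T\operatorname{tr}\big(\mathbf\Gamma_t\,d\mathbb E[\mathfrak m_t\mathfrak m_t^\top]\big).
$$
The moments $\mathbb Ek$ and $\mathbb E[kk^\top]$ solve linear equations and are tame. Hence $J_0$ can be computed in polynomial time.

The contribution of $v$ to $x$ is $\mathscr Y_t$-adapted, so $X-\hat X$ does not depend on $v$. The feedback
$$
u=-\mathcal K(\hat X-\mathbb EX)-\bar{\mathcal K}\mathbb EX
$$
gives a linear equation for that contribution, with adapted square-integrable forcing. It thus defines an element of $\mathscr U$. By orthogonality it minimizes $J$ on $\mathscr U$, and
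$$
J^*=J_0+\frac12\int_0^T\operatorname{tr}\big(\mathcal K^\top B\mathcal K\operatorname{Cov}(X_t-\hat X_t)\big)dt.\tag{5}
$$

*Step 3: The Gaussian part of the filter.*

Put $e=x-\hat x$, $\tilde f=h^{-1}f$ and $\Sigma=\mathbb E[ee^\top]$. By the Kalman-Bucy theorem [14], $\Sigma$ solves a Riccati equation, and
$$
de=(a-\Sigma\tilde f^\top\tilde f)e\,dt+\Theta\,dW,\qquad\Theta=(c,\,-\Sigma\tilde f^\top).
$$
Moreover, the innovation $d\bar w=\tilde fe\,dt+d\tilde w$ is a Brownian motion generating $\mathscr Y_t$.

The matrix $\Sigma$ is bounded by the covariance of the uncontrolled state, so it is poly-bounded and tame. Hence the transition matrix $\Psi$ of the equation for $e$ is tame. By Itô's formula, $\mathbb E[e(k-\hat k)^\top]=\mathbb E[ek^\top]$ solves a linear equation and is also tame. The only remaining quantity in (5) is $\mathbb E[\hat k_t\hat k_t^\top]$.

Let $\Pi=(0,I)$ select the $\tilde w$ coordinates, and put $\mathcal L(u,s)=\tilde f\,\Psi(u,s)\Theta_s$. Taking covariances with $\bar w$, we get
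$$
\mathbb E[W(\theta)|\mathscr Y_t]=\int_0^t\Big(\Pi\theta_u+\int_0^u\mathcal L(u,s)\theta_sds\Big)\cdot d\bar w_u .
$$
So $P_t$ is given on $[0,t]^2$ by the symmetric matrix measure
$$
P_t(ds,ds')=\Pi^\top\Pi\,\delta_s(ds')ds+p_t(s,s')\,ds\,ds',\tag{6}
$$
where, for $s'\le s\le t$,
$$
p_t(s,s')=\Pi^\top\mathcal L(s,s')+\int_s^t\mathcal L(u,s)^\top\mathcal L(u,s')du .
$$
This function is tame.

*Step 4: The filtered adjoint process.*

By Lie's theorem [15], a fixed change of basis with algebraic entries makes the transposes of all elements of $\mathfrak g$ lower triangular. Add the coordinate $k^0\equiv1$. Then (4) becomes
$$
dk^i=\sum_{l\le i}k^l\big(\mathsf b_{il}(t)dt+\mathsf g_{il}(t)\cdot dW\big),\qquad0\le i\le m.
$$
The mean-field terms occupy the column $l=0$. All coefficients are tame, and the diagonal ones are constant and poly-bounded.

The functions $\mathbb E[k^i_t\mathcal E(W(\eta))]$ solve the same system with $\eta\,dt$ in place of $dW$. By variation of constants, the $i$th one is the sum, over chains $i_0<\dots<i_p=i$, of
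$$
k_0^{i_0}\int_{0<s_1<\dots<s_p<t}\omega_s\,e^{\langle\theta_s,\eta\rangle}\prod_{l=1}^p(\mathsf b_l+\mathsf g_l\cdot\eta)(s_l)\,ds.\tag{7}
$$
Here $\mathsf b_l=\mathsf b_{i_li_{l-1}}$ and $\mathsf g_l=\mathsf g_{i_li_{l-1}}$. With $s_0=0$ and $s_{p+1}=t$, the function $\theta_s$ equals $\mathsf g_{i_li_l}$ on $(s_l,s_{l+1})$ and vanishes after $t$. Finally, $\omega_s=\exp\sum_{l=0}^p\mathsf b_{i_li_l}(s_{l+1}-s_l)$.

Read off the chaos kernels from (7), and apply Lemma 2.3 to two such terms. Primes refer to the second term. Each copy of $P_t$ pairs a factor $\eta$ of the first term with one of the second.

Suppose that $j$ of the $q$ pairs involve a factor from one of the finite products. These pairs can be placed in $q!/(q-j)!$ ways. The other pairs therefore sum to $\exp\langle\theta_s,P_t\theta'_{s'}\rangle$. Summation and integration can be interchanged, since the integrands are bounded and the measure (6) is finite.

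Thus $\mathbb E[\hat k^i_t\hat k^{i'}_t]$ is the sum, over pairs of chains and partial matchings $\mathcal P$ between $\{1,\dots,p\}$ and $\{1,\dots,p'\}$, of
$$
\begin{aligned}
k_0^{i_0}k_0^{i_0'}\int&\ \omega_s\omega'_{s'}\,e^{\langle\theta_s,P_t\theta'_{s'}\rangle}\prod_{(l,l')\in\mathcal P}\mathsf g_l(s_l)^\top P_t(ds_l,ds'_{l'})\,\mathsf g'_{l'}(s'_{l'})\\
&\times\prod_{l\text{ unmatched}}(\mathsf b_l+\mathsf g_l\cdot P_t\theta'_{s'})(s_l)\,ds_l\prod_{l'\text{ unmatched}}(\mathsf b'_{l'}+\mathsf g'_{l'}\cdot P_t\theta_s)(s'_{l'})\,ds'_{l'}.
\end{aligned}
$$
Insert (6). Each Dirac term identifies two variables. Then split the domain according to the order of the remaining variables.

This leaves a number of integrals depending only on $m$, over simplices of dimension at most $2m$. On each of them the exponent is tame, jointly with $t$. It is poly-bounded because $\|P_t\|\le1$. By Lemma 2.1, $\mathbb E[\hat k_t\hat k_t^\top]$ is tame, and (5) can be computed in polynomial time. $\Box$

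In particular, Theorem 3.1 covers every scalar backward equation when $M=0$. The proof also shows that, with full information and $M=0$, the optimal cost is $J_0$. It can then be computed in polynomial time for every $\mathfrak g$.

## 4 Two #P-hard cases of Problem (MFLQ)

### 4.1 Test instances

A *test instance* has $r=\tilde r=1$, a scalar control, $\mu_0=0$, and
$$
\begin{gathered}
dx=ax\,dt,\qquad dY=fx\,dt+d\tilde w,\\
-dy=(\beta y+\gamma\tilde z+\psi v)dt-z\,dw-\tilde z\,d\tilde w,\qquad y_T=0,\\
J[v]=\tfrac12\mathbb E\Big[\int_0^Tv^2dt+\langle My_0,y_0\rangle+2\langle N,y_0\rangle\Big].
\end{gathered}
$$
It is *normalized* if $a$ is the upper shift matrix, $f=(1,0,\dots,0)$, $T\le1$, and $\sigma_0,\beta,\gamma,\psi,M,N$ have norms at most one. The forward equation is then a chain of integrators, and we may take $\Lambda=3$.

Let $S$ be the covariance operator on $L^2[0,T]$ of the trend $\zeta_t=fe^{ta}\xi$. The noise $w$ plays no role. On the $\tilde w$ coordinate, Gaussian regression gives
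$$
P_t=1_t(I+1_tS1_t)^{-1}1_t.\tag{8}
$$
With $dk=\beta^\top k\,dt+\gamma^\top k\,d\tilde w$ and $k_0=N$, we have
$$
\langle N,y_0\rangle=\mathbb E\Big[\int_0^T\langle\psi,k_t\rangle v_tdt\,\Big|\,\xi\Big].\tag{9}
$$
When $M=0$, it follows from (9) and Lemma 2.3 that $-2J^*$ equals
$$
\Phi=\int_0^T\mathbb E\langle\psi,\hat k_t\rangle^2dt=\int_0^T\sum_{q\ge0}\frac1{q!}\langle\kappa_{q,t},P_t^{\otimes q}\kappa_{q,t}\rangle dt.\tag{10}
$$
Here $\kappa_{q,t}$ is symmetric and supported in $[0,t]^q$, and for $t_1\le\dots\le t_q\le t$,
$$
\kappa_{q,t}(t_1,\dots,t_q)=N^\top e^{t_1\beta}\gamma\,e^{(t_2-t_1)\beta}\cdots\gamma\,e^{(t-t_q)\beta}\psi.\tag{11}
$$

The next lemma lets us design the trend freely while keeping all coefficients constant.

**Lemma 4.1.** *Let $\mathcal F$ be holomorphic and bounded by $2^{\mathrm{poly}}$ on the ball $\|S\|<1/2$ of complex operators on $L^2[0,T]$, where $T\le1$. Suppose that an oracle computes $\mathcal F$ at the covariances of normalized instances. Then $\mathcal F(S)$ can be computed in polynomial time whenever $\|S\|\le1/5$ and $S$ has a kernel $\varphi(t)^\top Q\varphi(t')$, with $\varphi$ real and tame and $Q\ge0$ a given rational matrix.*

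**Proof.** By Cauchy's estimate, $\mathcal F$ is $2^{\mathrm{poly}}$-Lipschitz on $\|S\|\le1/4$. So we may replace $\varphi$ by a rational polynomial, keeping $\|S\|\le1/4$. Write
$$
\varphi(t)^\top=\big(1,t,\dots,t^{n-1}/(n-1)!\big)C=fe^{ta}C.
$$
Then $zS$ is the covariance obtained from $\sigma_0=zCQC^\top$, which is normalized for $0\le z\le2^{-\mathrm{poly}}$. Apply Lemma 2.2 to $z\mapsto\mathcal F(zS)$. $\Box$

Let $\phi(u)$ be a positive multiple of $e^{-1/u-1/(1-u)}$ on $(0,1)$ and zero elsewhere, with $\int\phi^2=1$. Put
$$
\bar\phi=\int\phi,\qquad\phi_{\tau,\delta}(t)=\delta^{-1/2}\phi\big((t-\tau)/\delta\big).
$$
Cauchy's estimate on $|z-u|=u/2$ bounds the $j$th derivative of $e^{-1/u}$ by $j!(2/u)^je^{-2/(3u)}\le3^j(j!)^2$. Hence $\|\phi^{(j)}\|_\infty\le C\,6^j(j!)^2$. By Lemma 2.1, $\bar\phi$ can be computed in polynomial time, and $\phi_{\tau,\delta}$ is tame for rational $\tau$ and $\delta\ge1/\mathrm{poly}$.

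### 4.2 Nonsolvable Lie algebras

For an integer $d\ge1$ and a $\nu\times\nu$ matrix $R$, define
$$
Z_d(R)=\sum_{\mathbf X}\prod_{i,j}\frac{R_{ij}^{\mathbf X_{ij}}}{\mathbf X_{ij}!}.
$$
The sum runs over nonnegative integer matrices whose row and column sums all equal $d$. Thus $Z_1$ is the permanent.

**Lemma 4.2.** *For each fixed $d\ge1$, it is #P-hard to compute $Z_d(R)$ for rational $R\ge0$ with $\|R\|\le1/6$.*

The proof is in the Appendix.

**Theorem 4.1.** *If $\mathfrak g$ is not solvable, then Problem (MFLQ)$_{\mathfrak g}$ is #P-hard, even for normalized test instances.*

**Proof.** Assume an oracle for these instances.

*Step 1: Complex coefficients.*

By (8), (10) and (11), $\Phi$ is entire in $\vartheta=(\beta,\gamma,\psi,N)$ and holomorphic for $\|S\|<1/2$. On this domain,
$$
|\Phi|\le|N|^2|\psi|^2e^{2\|\beta\|+2\|\gamma\|^2}.
$$
Lemma 2.2, applied to $z\mapsto\Phi(z\vartheta)$, computes $\Phi$ at the rational points of any fixed bounded subset of $\mathfrak g^2\times\mathbb R^{2m}$. Applied to $z\mapsto\Phi(\vartheta_1+z\vartheta_2)$, it then computes $\Phi(\vartheta_1+i\vartheta_2)$. Cauchy's estimate lets us approximate fixed algebraic entries by such points. Finally, Lemma 4.1 gives us the covariances described there.

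By the Levi decomposition and the root decomposition [15], $\mathfrak g_{\mathbb C}$ contains a copy of $\mathfrak{sl}_2$ defined over the algebraic numbers. Let $\mathsf E,\mathsf F$ be its standard raising and lowering elements. Its action on $\mathbb C^m$ is nontrivial, so it has an algebraic highest weight vector $\psi$ of some weight $d\ge1$. On the subspace generated by $\psi$,
$$
\mathsf E^{d+1}=\mathsf F^{d+1}=0,\qquad\mathsf E^de^{\tau\mathsf F}\psi=d!\,\tau^d\psi.\tag{12}
$$
Choose an algebraic $N$ with $N^\top\psi=1$. We take $\beta=\mathsf F$ and $\gamma=\lambda\mathsf E$ with rational $\lambda\in[0,1]$. Below, $\kappa_{q,t}$ denotes (11) for $\lambda=1$.

*Step 2: Choice of the trend.*

Let $R$ be a $\nu\times\nu$ matrix as in Lemma 4.2. Put $\tau_i=(i-1)/(2\nu)$, and let $\delta\in[1/(4\nu),1/(2\nu)]$ be rational. The functions $\phi_i=\phi_{\tau_i,\delta}$ are orthonormal and supported in $[0,1/2]$. Write $[R]$ for the operator with kernel $\sum_{i,j}R_{ij}\phi_i(t)\phi_j(t')$.

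For rational $z\in[0,1]$, take $S=[zR(I-zR)^{-1}]$. Then $\|S\|\le1/5$, and (8) gives $P_t=I-z[R]$ on $L^2[0,t]$ for $t\ge1/2$. Subtracting the values of $\Phi$ for $T=1$ and $T=1/2$, we compute
$$
\int_{1/2}^1\sum_{q\ge0}\frac{\lambda^{2q}}{q!}\langle\kappa_{q,t},(I-z[R])^{\otimes q}\kappa_{q,t}\rangle dt.
$$
This is entire in $(\lambda,z)$, and bounded by a constant for $|\lambda|,|z|<2$.

Fix $q=d\nu$. Two applications of Lemma 2.2 give the coefficient of $\lambda^{2q}z^q$. It equals $(-\delta)^q\mathcal Q(\delta)$, where
$$
\mathcal Q(\delta)=\frac1{q!}\sum_{\mathbf i,\mathbf j\in\{1,\dots,\nu\}^q}\ \prod_{l=1}^qR_{i_lj_l}\int_{1/2}^1\Upsilon_{\mathbf i}(\delta,t)\Upsilon_{\mathbf j}(\delta,t)\,dt,
$$
$$
\Upsilon_{\mathbf i}(\delta,t)=\int_{[0,1]^q}\kappa_{q,t}(\tau_{i_1}+\delta u_1,\dots,\tau_{i_q}+\delta u_q)\prod_l\phi(u_l)\,du.
$$

*Step 3: Shrinking the supports.*

For fixed $u$, the order of the arguments of $\kappa_{q,t}$ is the same for all $\delta\in(0,1/(2\nu)]$. By (11) and (12), $\mathcal Q$ is therefore a polynomial of degree at most $2d(q+1)$. We compute $\mathcal Q(0)$ by interpolation.

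If an index occurs more than $d$ times in $\mathbf i$, then $\Upsilon_{\mathbf i}(0,t)$ contains the factor $\mathsf E^{d+1}$ and vanishes. Otherwise every index occurs exactly $d$ times, and (12) gives
$$
\Upsilon_{\mathbf i}(0,t)=\bar\phi^{\,q}(d!)^\nu(2\nu)^{-d(\nu-1)}(t-\tau_\nu)^d .
$$
Exactly $q!/\prod\mathbf X_{ij}!$ pairs $(\mathbf i,\mathbf j)$ contain each $(i,j)$ with a prescribed multiplicity $\mathbf X_{ij}$. Hence
$$
\mathcal Q(0)=Z_d(R)\cdot\bar\phi^{\,2q}(d!)^{2\nu}(2\nu)^{-2d(\nu-1)}\int_{1/2}^1(t-\tau_\nu)^{2d}dt.
$$
The factor multiplying $Z_d(R)$ can be computed in polynomial time and is at least $2^{-\mathrm{poly}}$. Lemma 4.2 completes the proof. $\Box$

### 4.3 A scalar backward equation with quadratic initial cost

**Theorem 4.2.** *It is #P-hard to compute $J^*$ for normalized test instances with $m=1$ and $0\le M\le1$.*

**Proof.** Assume an oracle for these instances. Take $\psi=N=1$, $\gamma\in[0,1]$ and $\beta=-\gamma^2/2$. Then $k_t=e^{-\gamma^2t/2}\mathcal E(\gamma\tilde w_t)$ and $\mathbb Ek_t^2=1$.

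*Step 1: Expansion in $M$.*

Let $\mathcal A:\mathscr U\to L^2(\sigma(\xi))$ be the map $v\mapsto y_0$. By (9) and the conditional Cauchy-Schwarz inequality, $\|\mathcal A\|\le1$. Put $\mathcal G=\mathcal A\mathcal A^*$. Minimizing $\frac12\|v\|^2+\frac M2\|\mathcal Av\|^2+\langle1,\mathcal Av\rangle$ gives
$$
-2J^*=\langle1,\mathcal G(I+M\mathcal G)^{-1}1\rangle .
$$
The right side is holomorphic and bounded by $2$ for $|M|<1/2$. So Lemma 2.2 computes the moments $\langle1,\mathcal G^q1\rangle$.

We have $\mathcal G=\int_0^T\mathcal G_tdt$, where $\mathcal G_tZ=\mathbb E\big[k_t\,\mathbb E[Zk_t|\mathscr Y_t]\,\big|\,\xi\big]$. The conditional mean of $\langle\zeta,\theta\rangle+\gamma\tilde w_t$ given $\mathscr Y_t$ is $\int\eta\,dY$, with $\eta=P_t(S\theta+\gamma1)$. Therefore
$$
\mathcal G_t\,\mathcal E(\langle\zeta,\theta\rangle)=e^{\gamma\langle1,\eta\rangle-\gamma^2t}\,\mathcal E(\langle\zeta,\eta\rangle).
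$$
Iterating from $\theta=0$, we find
$$
\langle1,\mathcal G^q1\rangle=\int_{[0,T]^q}e^{\gamma^2U}dt_1\cdots dt_q,\qquad U=\sum_{i\le j}\langle1,P_{t_j}SP_{t_{j-1}}\cdots SP_{t_i}1\rangle-\sum_it_i.
$$
For complex $S$ with $\|S\|<1/2$, the function $U$ is holomorphic and $|U|\le3q^2$. Apply Lemma 4.1, and then Lemma 2.2 in the variable $\gamma$. This computes the integrals $\int U^j$ for the covariances in Lemma 4.1.

Suppose that $S$ has kernel $\varphi(t)^\top\varphi(t')$. Put
$$
\Omega_t=\int_0^t\varphi\varphi^\top,\quad\chi_t=\int_0^t\varphi,\quad o_t=(I+\Omega_t)^{-1}\chi_t,\quad O_t=(I+\Omega_t)^{-1}\Omega_t.
$$
Then $\|S\|=\|\Omega_T\|$. The identity $C^*(I+CC^*)^{-1}=(I+C^*C)^{-1}C^*$, with $C\mathbf c=1_t\varphi^\top\mathbf c$, turns $U$ into
$$
U=\sum_{i<j}o_{t_j}^\top O_{t_{j-1}}\cdots O_{t_{i+1}}o_{t_i}-\sum_i\chi_{t_i}^\top o_{t_i}.\tag{13}
$$
So $U$ depends on each $t_i$ only through $(\Omega_{t_i},\chi_{t_i})$.

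*Step 2: Encoding a graph.*

Take a graph with $\nu=2q$ vertices and $p\ge1$ edges. Let $\mathbf e_1,\dots,\mathbf e_p\in\{0,1\}^\nu$ be the incidence vectors of the edges, and put $\mathbf e_0=0$ and $\delta_0=1/(2\nu+2p)$.

A *pulse* with vector $\mathbf c$ is an interval $[\tau,\tau+\delta_0]$ on which $\varphi=\phi_{\tau,\delta_0}\mathbf c$. It adds $\mathbf c\mathbf c^\top$ to $\Omega$ and $\varkappa\mathbf c$ to $\chi$, where $\varkappa=\bar\phi\sqrt{\delta_0}$. A *pause* is an interval on which $\varphi=0$.

Choose rational parameters $0<\omega\le1/4$, $0\le\epsilon\le1/(8p)$ and $0\le\delta\le\delta_0$. Build $\varphi$ in two stages.

1. Use $2\nu$ pulses, whose vectors are $\pm\omega$ times the coordinate vectors. After them, $\Omega=2\omega^2I$ and $\chi=0$.
2. For $l=1,\dots,p$, use a pulse with vector $\epsilon(\mathbf e_l-\mathbf e_{l-1})$, followed by a pause of length $\delta$.

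The total length is $T\le1$, and $\|S\|\le2\omega^2+4p\epsilon^2\le1/5$. During the $l$th pause,
$$
\chi=\epsilon\varkappa\,\mathbf e_l,\qquad\Omega=2\omega^2I+O(\epsilon^2).\tag{14}
$$

The image of Lebesgue measure under $t\mapsto(\Omega_t,\chi_t)$ is a measure independent of $\delta$, plus a mass $\delta$ for each pause. Hence $\int U^j$ is a polynomial in $\delta$ of degree at most $q$. By interpolation we compute its coefficient of $\delta^q$, namely
$$
\sum_{\mathbf l\in\{1,\dots,p\}^q}U(\mathbf l)^j.\tag{15}
$$
Here $U(\mathbf l)$ is the value of (13) when each $t_i$ lies in pause $l_i$.

*Step 3: Counting perfect matchings.*

The sum (15) is holomorphic and bounded by $2^{\mathrm{poly}}$ for $|\epsilon|<1/(4p)$, since $\|\Omega\|\le3/8$ there. Put $\varrho=2\omega^2/(1+2\omega^2)$. By (13) and (14), the coefficient of $\epsilon^{2j}$ in (15) is
$$
\varkappa^{2j}\sum_{\mathbf l}\big[(1-\varrho)^2V_\varrho(\mathbf l)-2q(1-\varrho)\big]^j,\qquad V_\varrho(\mathbf l)=\sum_{i<i'}\varrho^{\,i'-i-1}\,\mathbf e_{l_i}\cdot\mathbf e_{l_{i'}}.
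$$
Lemma 2.2 computes these coefficients for $0\le j\le q^2$. The binomial theorem then gives $\sum_{\mathbf l}V_\varrho(\mathbf l)^j$. This is a polynomial in $\varrho$ of degree at most $qj$, so by varying $\omega$ we obtain its value at $\varrho=1$.

Now $V_1$ takes values in $\{0,\dots,q^2\}$. Its power sums give, through a Vandermonde system, the number of $\mathbf l$ with $V_1(\mathbf l)=0$. These are the ordered lists of $q$ disjoint edges. Their number is $q!$ times the number of perfect matchings, which is #P-hard to find [10]. $\Box$

## 5 Hardness of approximation

The preceding reductions ask for many digits. When polynomially large coefficients are allowed, a coarse estimate is already hard.

We use monotone one-in-three satisfiability, which is NP-complete [16]. Its input is a list of triples of Boolean variables. The question is whether some assignment makes exactly one variable true in each triple.

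**Theorem 5.1.** *From a list of triples on $\nu-1$ variables one can construct, in polynomial time, the data of a test instance with $m=2$ for which the following hold.*

*(i) Take $M=0$. Then $J^*\le-2^{\nu-1}$ if the list is satisfiable, and $-2^{-\nu-1}\le J^*\le0$ otherwise.*

*(ii) Take $M=NN^\top$, and consider the tracking cost*
$$
\tilde J[v]=2J[v]+1=\mathbb E\Big[\int_0^Tv^2dt+(\langle N,y_0\rangle+1)^2\Big],\qquad\tilde J[0]=1.
$$
*Then $\inf\tilde J\le2^{-\nu}$ if the list is satisfiable, and $\inf\tilde J\ge1-2^{-\nu}$ otherwise.*

*In each case it is therefore NP-hard to distinguish the two alternatives.*

**Proof.** *Step 1: A subspace of step functions.*

Divide $\mathcal I=[0,2\pi]$ into $\nu$ equal cells, and identify $\mathbb R^\nu$ with the corresponding step functions in $L^2(\mathcal I)$. Define
$$
\mathcal V=\{\mathbf x\in\mathbb R^\nu:\ \mathbf x_i+\mathbf x_j+\mathbf x_l+\mathbf x_\nu=0\text{ for every triple }(i,j,l)\}.
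$$
The list is satisfiable exactly when $\mathcal V$ contains a vector of signs.

Suppose that it is not satisfiable, and let $\mathbf x\in\mathcal V$. The vector $\operatorname{sgn}\mathbf x$, with $\operatorname{sgn}0=1$, violates one equation by at least $2$. So some coordinate of $\mathbf x$ has distance at least $1/2$ from $\{\pm1\}$. In this case,
$$
\|\varsigma-\mathbf x\|\ge\nu^{-1/2}\quad\text{for all }\varsigma:\mathcal I\to\{\pm1\}\text{ and }\mathbf x\in\mathcal V.\tag{16}
$$

*Step 2: The instance.*

Put
$$
\varepsilon=\frac1{100\nu},\qquad\lambda=100\nu^2,\qquad K=7\lambda^2+11,
$$
and choose a rational $T\in[2\pi+\varepsilon,2\pi+2\varepsilon]$. Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $p$.

A sign-valued function with at most $K$ jumps has $j$th Fourier coefficient $O(K/|j|)$. So for a suitable $p=\mathrm{poly}$, every such function lies within $\varepsilon$ of $\mathcal T$. Enlarge $p$ if necessary, and truncate and round the Fourier series of the cell indicators. This gives a linear map $\iota:\mathbb R^\nu\to\mathcal T$ with a rational matrix and
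$$
\|\iota\mathbf x-\mathbf x\|\le\varepsilon\|\mathbf x\|.
$$
Let $\mathcal R$ be the orthogonal projection of $L^2(\mathcal I)$ onto $\mathcal T\ominus\iota\mathcal V$.

Choose a skew-symmetric integer matrix $a$ and a row $f$ with
$$
fe^{ta}=(1,\cos t,\sin t,\dots,\cos pt,\sin pt).
$$
This basis has Gram matrix $\pi\Delta$, where $\Delta=\operatorname{diag}(2,1,\dots,1)$. Let the columns of $C$ be a rational basis of $\mathcal T\ominus\iota\mathcal V$, and take
$$
\sigma_0=C(C^\top\Delta C)^{-1}C^\top .
$$
Then $\|\sigma_0\|\le1$, and the trend has covariance $\pi\mathcal R$ on $\mathcal I$. By periodicity, its covariance on $[0,T]$ satisfies $\|S\|\le2\pi<7$.

Finally, take
$$
\beta=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\quad\gamma=\lambda\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad N=\frac12\binom11,\quad\psi=\psi_0\binom11,
$$
where $\psi_0$ is a power of two with $1\le\psi_0^2e^{\lambda^2(2\pi-2\varepsilon)}\le16$. Both the length of these data and $\Lambda$ are polynomial.

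Let $\varsigma$ be an independent stationary Markov chain on $\{\pm1\}$ with jump rate one, and let $\mathbf E$ average over it. The process $k$ solves the unnormalized form of Wonham's filtering equation [17] for this chain. Thus
$$
\langle\psi,k_t\rangle=\psi_0\,\mathbf E\,\mathcal E\big(\lambda\tilde w(1_t\varsigma)\big).\tag{17}
$$
Indeed, by the Feynman-Kac formula for $\varsigma$, both sides have the same pairing with every $\mathcal E(\tilde w(\eta))$. With $\Phi$ as in (10), equation (9) also gives
$$
|\mathbb E\langle N,y_0\rangle|\le\sqrt\Phi\,\|v\|.\tag{18}
$$

*Step 3: The unsatisfiable case.*

Let $\varsigma$ be a path with at most $K$ jumps on $\mathcal I$. We claim that
$$
\langle\varsigma,P_t\varsigma\rangle\le2\pi-3\varepsilon,\qquad0\le t\le T.\tag{19}
$$
This is clear for $t\le2\pi-3\varepsilon$, so assume that $t$ is larger.

Write $\mathcal R\varsigma=\varsigma_{\mathcal T}-\iota\mathbf x$, where $\varsigma_{\mathcal T}$ and $\iota\mathbf x$ are the projections of $\varsigma$ on $\mathcal T$ and $\iota\mathcal V$. Then $\|\mathbf x\|\le\sqrt{2\pi}/(1-\varepsilon)\le3$. By (16), $\|\mathcal R\varsigma\|\ge\nu^{-1/2}-4\varepsilon$. Since $\|1_t\varsigma-1_{2\pi}\varsigma\|^2\le3\varepsilon$,
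$$
\|S^{1/2}1_t\varsigma\|\ge\sqrt\pi\,(\nu^{-1/2}-4\varepsilon)-\sqrt{21\varepsilon}\ge\nu^{-1/2}.
$$
From (8) and $\|S\|\le7$ we have $P_t\le1_t-\frac181_tS1_t$. Hence $\langle\varsigma,P_t\varsigma\rangle\le2\pi+2\varepsilon-1/(8\nu)$, which proves (19).

The number of jumps on $\mathcal I$ is Poisson with mean $2\pi$. It exceeds $K$ with probability at most $e^{2\pi(e-1)-K}\le e^{-7\lambda^2}$. Also $\langle\varsigma,P_t\varsigma\rangle\le T<7$ for every path. By (17) and Jensen's inequality,
$$
\Phi\le\psi_0^2\int_0^T\mathbf E\,e^{\lambda^2\langle\varsigma,P_t\varsigma\rangle}dt\le7\psi_0^2\big(e^{\lambda^2(2\pi-3\varepsilon)}+1\big)\le224\,e^{-100\nu^3}\le2^{-\nu}.
$$
This proves the second alternative in (i). For (ii), inequality (18) gives
$$
\tilde J[v]\ge\|v\|^2+\big(1-\sqrt\Phi\,\|v\|\big)_+^2\ge\frac1{1+\Phi}\ge1-2^{-\nu}.
$$

*Step 4: The satisfiable case.*

Let $\varsigma^*\in\mathcal V$ be a vector of signs. Put $\theta=\iota\varsigma^*$ on $\mathcal I$ and $\theta=0$ afterwards. Since $\mathcal R\theta=0$, we have $\int\theta\,dY=\tilde w(\theta)$ almost surely. Thus
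$$
v_t=-\frac{\mathcal E(\lambda\tilde w(\theta))}{\psi_0(T-2\pi)\mathfrak z}\,\mathbf 1_{\{t>2\pi\}},\qquad\mathfrak z=\mathbf E\,e^{\lambda^2\langle\varsigma,\theta\rangle},
$$
belongs to $\mathscr U$ and is independent of $\xi$. By (9) and (17), it gives $\langle N,y_0\rangle=-1$ almost surely.

Consider the following event. The chain starts with the sign of $\varsigma^*$, jumps once within time $\varepsilon/(16\nu)$ after each jump of $\varsigma^*$, and has no other jumps on $\mathcal I$. Its probability is at least
$$
\wp=\tfrac12e^{-2\pi}(1600\nu^2)^{-\nu}.
$$
On this event, $\|\varsigma-\theta\|_{L^2(\mathcal I)}\le\sqrt\varepsilon/2+3\varepsilon\le\sqrt\varepsilon$. Equivalently, $2\langle\varsigma,\theta\rangle-\|\theta\|^2\ge2\pi-\varepsilon$. It follows that
$$
\tilde J[v]=\|v\|^2=\frac{e^{\lambda^2\|\theta\|^2}}{\psi_0^2(T-2\pi)\mathfrak z^2}\le\frac{e^{-\lambda^2\varepsilon}}{\varepsilon\wp^2}\le e^{-100\nu^3+39\nu^3}\le2^{-\nu}.
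$$
This proves the first alternative in (ii). By (18), $\Phi\ge2^\nu$, which proves it in (i). $\Box$

## 6 Concluding remarks

This article has examined the two restrictions in [1, Proposition 4.2] for constant coefficients. When $M=0$ and the backward coefficients lie in a fixed solvable Lie algebra, dependence on $z$ can be allowed, together with all mean-field terms. Unless #P functions can be computed in polynomial time, no nonsolvable algebra can be allowed, and $M=0$ cannot be dropped even for $m=1$.

We close with three remarks.

(1) Lemma 2.1 evaluates in polynomial time any formula made of a bounded number of quadratures and of Riccati and linear equations of polynomial dimension, subject to the bounds stated there. Under the same complexity assumption, no such formula gives $J^*$ in the cases of Section 4.

(2) The hard instances are strongly convex, and their control does not affect the observation. In Theorem 4.1 the difficulty disappears under full information, so it is caused by the noisy observation.

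(3) Theorems 3.1 and 4.1 classify families in which $\beta$ and $\gamma_j$ vary over a Lie algebra. We have not classified each single choice of these matrices, nor treated a fixed forward dimension.

## Appendix

**Proof of Lemma 2.1.** A polynomial of poly degree in a fixed number of variables has poly many coefficients, and a tame function is bounded by $2^{\mathrm{poly}}$. Part (i) follows by performing each operation on sufficiently accurate approximants.

For (ii), use the exponential series and the Peano-Baker series. Their $j$th terms are bounded by $\mathrm{poly}^j/j!$, so a number of terms polynomial in the size and $\ell$ suffices. An error in $\varphi$ is amplified by at most $2^{\mathrm{poly}}$. The truncated series can be evaluated exactly on a polynomial approximant.

For (iii), rescale to $[-1,1]$. If $\varphi^{(j)}$ has total variation $V$, then the Chebyshev interpolant of degree $p>j\ge1$ has error at most $4V/(\pi j(p-j)^j)$ [18, Theorem 7.2]. Take $j=\ell+2$ and $p=\mathrm{poly}\cdot j^2$. The interpolant can be computed to the required accuracy from approximate values at the nodes.

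For (iv), the local existence theorem for a quadratic differential equation extends the solution holomorphically, with a poly bound, to discs of radius $1/\mathrm{poly}$ about the points of $[0,T]$. Cauchy's estimate gives the derivative bounds in (iii).

The solution equals $VU^{-1}$, where $(U,V)$ solves the associated linear Hamiltonian system. Moreover, $U$ equals $I$ at one endpoint and solves a linear equation with a poly-bounded coefficient. So $\|U^{-1}\|\le2^{\mathrm{poly}}$, and point values can be computed in polynomial time. $\Box$

**Proof of Lemma 2.2.** Let $\Xi_j$ be the $j$th Taylor coefficient. The divided difference of $\Xi$ at $0,\eta,\dots,j\eta$ is
$$
\frac1{2\pi i}\oint_{|z|=1}\frac{\Xi(z)\,dz}{z(z-\eta)\cdots(z-j\eta)}.
$$
If $j^2\eta\le1/2$, it differs from $\Xi_j$ by at most $2^L((1-j\eta)^{-j}-1)\le2^{L+1}j^2\eta$. It is also a combination of $j+1$ values of $\Xi$, with coefficients of modulus at most $\eta^{-j}$.

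Taking $\eta=2^{-L-\ell-2}(j+1)^{-2}$ computes $\Xi_j$ from polynomially many digits of these values. Since $|\Xi_j|\le2^{L-j}$, the first $O(L+\ell)$ coefficients give $\Xi(1)$ and $\Xi(i)$. $\Box$

**Proof of Lemma 2.3.** Let $Z=\mathcal E(W(\theta))$. Its kernels are $\theta^{\otimes q}$, and joint Gaussianity gives $\mathbb E[Z|\mathscr Y_t]=\mathcal E(\mathbb E[W(\theta)|\mathscr Y_t])$. For two such variables, both sides of the formula equal $e^{\langle\theta,P_t\theta'\rangle}$. These variables span a dense subspace. Both sides are bounded bilinear forms, because $\|P_t\|\le1$. $\Box$

**Proof of Lemma 4.2.** The polynomial $Z_d$ is homogeneous of degree $d\nu$, and $(d!)^\nu Z_d$ has integer coefficients. By scaling and rounding, the oracle gives its exact value at positive semidefinite integer matrices. Interpolating $s\mapsto Z_d(R+sI)$ from large integers $s$ gives its value at every symmetric integer matrix. Since
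$$
Z_d\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}=Z_d(C)^2,
$$
we obtain $Z_d(C)$ for every square $0$-$1$ matrix $C$.

Take a bipartite graph with $\nu$ vertices on each side and $p$ edges. Replace each edge by a path of length $2j+1$, and let $C_j$ be the resulting biadjacency matrix. In any term of $Z_d(C_j)$, the multiplicities along the path replacing $e$ alternate between some $\mathbf X_e$ and $d-\mathbf X_e$. Therefore
$$
(d!)^{jp}Z_d(C_j)=\sum_{\mathbf X}\frac1{\prod_e\mathbf X_e!}\Big(\prod_e\binom d{\mathbf X_e}\Big)^j,
$$
where $\mathbf X$ runs over the nonnegative integer weightings of the original edges with all vertex sums equal to $d$.

The product in parentheses lies in an explicit list of at most $(p+1)^d$ integers. Varying $j$ and solving a Vandermonde system gives the total weight of the terms in which this product is one. These are the weightings with all $\mathbf X_e\in\{0,d\}$, that is, the perfect matchings. Each has weight $(d!)^{-\nu}$. The result follows from [10]. $\Box$
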